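\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsthm}
\usepackage[centertags]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Se}{\Sigma_e}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\sm}[1]{\|#1\|_{(4)}}

\begin{document}
\begin{center}
{\bf\large Large Vector Autoregressive Models With Measurement Errors:\\
A Sharp Local Sample Size Threshold for Testing Granger Causality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines how many observations are needed to test Granger causality at the rate
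$n^{-1/2}$ when the series are observed in white noise and their number $p$ is comparable to the
sample size $n$. The process is Gaussian and stationary, with a smooth and well-conditioned
spectrum. The tested equation has a given order, the other equations are unrestricted, and no
sparsity is assumed. The noise covariance may be known, estimated from a calibration sample of
size at least proportional to $n$ or, under an identification condition, unknown. We define an
effective dimension $D$ of the model. If $D/n$ stays below one, root-$n$ tests exist uniformly
over a fixed neighborhood of the model. If $D/n$ stays above one at a null model, they exist
over no fixed neighborhood of it. For a first-order equation and serially independent series
with common reliability $\rho$, we find $D=p/\rho^2$ when the noise covariance is known. For
independent, identically distributed autoregressions with coefficient $\beta\ne0$, not knowing
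the noise covariance multiplies $D$ by exactly $\beta^{-2}$.
\end{abstract}

\section{\protect\centering INTRODUCTION}

Vector autoregressive (VAR) models and Granger causality \citep{granger} are standard tools for
finding directed interactions among brain regions, genes and economic indicators. The recordings
in these fields are noisy, and noise can create causal relations that are absent from the
underlying signals \citep{add}. The series are also numerous: an imaging session may provide a
few hundred time points on about as many regions.

Let $z_t=(z_{1t},\ldots,z_{pt})^\top$, $p\ge2$, be a stationary Gaussian process with mean zero,
and put $z^*_{t-1}=(z_{t-1}^\top,\ldots,z_{t-r}^\top)^\top$, a vector of length $d=pr$. Suppose
that the first equation of its autoregression has order $r$,
\begin{equation}\label{var}
z_{1t}=b^\top z^*_{t-1}+q_t,\qquad q_t\text{ independent of }z_{t-1},z_{t-2},\ldots
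\end{equation}
The other equations may have any order, so the VAR($r$) model is a special case. Let
$\theta\in\mathbb R^r$ collect the entries of $b$ that multiply the lags of $z_{2t}$. The second
series does not Granger-cause the first, given the others, when $H_0:\theta=0$ holds. The
observations are
\begin{equation}\label{err}
Z_t=z_t+e_t,\qquad t=1,\ldots,n,
\end{equation}
where the $e_t$ are independent $\mathcal N(0,\Se)$ vectors, independent of the latent process.

For fixed $p$ and known $\Se$, \citet{psb} subtracted $I_r\otimes\Se$ from the sample covariance
of the lagged observations and built a Wald test on the resulting estimator. They warned that
the corrected matrix can be indefinite when the errors are large, and advised taking a longer
series. They required $\Se$ to be known because otherwise the model is not identified when all
VAR coefficients vanish. This leaves two questions. How long must the series be, whatever method
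is used? And how much is the knowledge of $\Se$ worth?

To treat both, we allow a calibration sample of $N$ further independent draws from
$\mathcal N(0,\Se)$, such as a recording made without a subject. The value $N=\infty$ means that
$\Se$ is known, and $N=0$ that there is no calibration. Under the conditions of Section 2, and
for $p=O(n)$, we show that root-$n$ testing near a given null model is possible when $n$ exceeds
an effective dimension $D$ by a fixed factor, and impossible when it falls short by a fixed
factor. For instance, take $r=1$ and serially independent series with
$\operatorname{Var}(z_t)=\rho\operatorname{Var}(Z_t)$. The boundary is then
\begin{equation}\label{white}
\frac pn+(1-\rho)^2\,\frac pN=\rho^2 .
\end{equation}
Thus measurement errors can rule out root-$n$ inference at arbitrarily small ratios $p/n$, even
though the model is identified and $\Se$ is known exactly.

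Section 2 defines $D$ and states the two main theorems. Section 3 evaluates $D$ in two families
of models, Section 4 applies the formulas to the planning of an experiment, and Section 5
concludes. The proofs are in the Appendix.

\section{\protect\centering LARGE VAR WITH MEASUREMENT ERRORS}

\citet{lyu} test the coefficients of a high-dimensional VAR with measurement errors under
sparsity. For regressors observed exactly, \citet{ms} show that feedback from the response to
many regressors can make least squares inconsistent, and they correct for feedback that lasts
finitely many periods. For independent observations without measurement error, inference on a
coefficient of a dense regression is studied by \citet{bfz}, \citet{clm} and \citet{lu}; the last
paper concerns minimax rates for $p/n>1$ with unknown design covariance. We know of no earlier
sharp threshold for model (\ref{var})--(\ref{err}).

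Several of our tools are borrowed. Expanding an inverse matrix and estimating each term by a
U-statistic is the device of \citet{robins} and \citet{kv}. The optimization over instruments
follows \citet{hs} and \citet{hansen}. The lower bound uses high-order derivatives of the
likelihood, as in \citet{bhatt}, and obtains them by integrating by parts against a prior, as in
\citet{vantrees}.

A \emph{filter} is a function $H(\omega)=\sum_hH_he^{-\mathrm ih\omega}$ with real,
square-summable matrix coefficients. It is \emph{causal} if $H_h=0$ for $h<0$, \emph{strictly
causal} if $H_h=0$ for $h\le0$, and \emph{anticausal} if $H_h=0$ for $h\ge1$. We write $H^*$ for
its conjugate transpose, $\int$ for the average over $[-\pi,\pi]$, $\iota_j$ for the $j$th
coordinate vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Also,
\[
\|H\|_2=\Big\|\int HH^*\Big\|^{1/2},\qquad \sm H=\max_{0\le j\le4}\sup_\omega\|H^{(j)}(\omega)\|.
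\]
Let $J=(e^{-\mathrm i\omega}I_p,\ldots,e^{-\mathrm ir\omega}I_p)^\top$ be the $d\times p$ filter
that produces $z^*_{t-1}$ from $z$.

A model is a pair $\psi=(F,\Se)$, where $F=\sum_h\E(Z_tZ_{t-h}^\top)e^{-\mathrm ih\omega}$,
$\Se\ge0$, the latent spectrum $f=F-\Se$ is positive definite, and (\ref{var}) holds. With
$a=\iota_1^\top-b^\top J$, equation (\ref{var}) says that
\begin{equation}\label{anti}
af\ \text{ is anticausal.}
\end{equation}
For $\kappa\ge1$, let $\cM(\kappa)$ be the set of models with $\sm F\le\kappa$ and
$f\ge\kappa^{-1}I$. Let $\cU(\psi_0,\delta)$ be the set of models with
$\sm{F-F_0}+\|\Se-\Sigma_{e0}\|\le\delta$. Limits are taken as $n\to\infty$. The numbers $p$ and
$N$ and the models may depend on $n$, while $r$, $\kappa$ and $\delta$ are fixed.

Put $\nu=n/N\in[0,\infty]$. A strictly causal $d\times p$ filter $\Phi$ is \emph{admissible} if
$\int\Phi fJ^*=I_d$. For a symmetric $d\times d$ matrix $V$ with $p\times p$ blocks $V_{hk}$, let
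$v=\tr(VJFJ^*)$, $v_{hk}=\tr(V_{hk}\Se)$ and
\begin{equation}\label{L}
\cL_\Phi(V)=\int v\,\Phi F\Phi^*+\nu\sum_{h,k=1}^rv_{hk}\,\Phi_h\Se\Phi_k^\top .
\end{equation}
When $\nu=\infty$, admissibility also requires $\Phi_1=\cdots=\Phi_r=0$, and the second term is
dropped. The map $\cL_\Phi$ is linear and preserves positive semidefiniteness. The
\emph{effective dimension} is
\begin{equation}\label{D}
D=D_\nu(\psi)=\inf\{\text{spectral radius of }\cL_\Phi:\ \Phi\text{ admissible}\}.
\end{equation}
We use the following condition, whose second alternative makes $b$ identifiable without
calibration.

\medskip\noindent{\bf (A)} Either $n/\kappa\le N\le\infty$; or $N=0$, $\Se\ge\kappa^{-1}I$ and
some admissible filter has $\|\Phi\|_2\le\kappa$.\medskip

To construct an estimator, take a strictly causal $\Phi$ with lags at most $L$, where $L\ge r$,
and form the instruments $W_t=\sum_h\Phi_hZ_{t-h}$. Cut the series into as many blocks as
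possible, say $n_2$, of length $n_1=\lfloor\sqrt n\rfloor$, each preceded by a gap of length
$L+\lceil n^{1/3}\rceil$. Divide the calibration sample into $n_2$ groups of size
$\lfloor N/n_2\rfloor$, with second moment matrices $\widehat\Sigma_{e,i}$ (equal to $\Se$ if
$N=\infty$, and not needed if $N=0$). Summing over block $i$, put
\[
\widehat H_i=\frac1{n_1}\sum_tW_tZ^{*\top}_{t-1}-\sum_{h=1}^r\Phi_h\widehat\Sigma_{e,i}J_h^\top,
\qquad \widehat h_i=\frac1{n_1}\sum_tW_tZ_{1t},
\]
\begin{equation}\label{est}
\widehat b=\sum_{k=0}^{k_n}\ \operatorname*{average}_{i_1,\ldots,i_{k+1}\text{ distinct}}\
(I-\widehat H_{i_1})\cdots(I-\widehat H_{i_k})\,\widehat h_{i_{k+1}} .
\end{equation}
Let $\widehat\theta$ be the corresponding subvector. No sample matrix is inverted.

\begin{theorem}\label{upper}
For each $\epsilon\in(0,1)$ there are $\delta,c,C>0$, depending only on $r,\kappa,\epsilon$, with
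the following properties.

(a) Let $\psi_0\in\cM(\kappa)$ satisfy (A) and $D_\nu(\psi_0)\le(1-\epsilon)n$. There are a filter
$\Phi$, chosen from $\psi_0$ and $\nu$, and $k_n=O(\log n)$ such that, for every $M>0$,
\begin{equation}\label{rate}
\limsup_{n\to\infty}\ \sup_{\psi\in\cU(\psi_0,\delta)}
P_\psi\big(\|\widehat\theta-\theta\|>M/\sqrt n\big)\le C/M^2 .
\end{equation}

(b) If $N\ge n/\kappa$ and $p\le cn$, then (\ref{rate}) holds with $\Phi=J/\kappa$, a suitable
$k_n=O(\log n)$, and the supremum taken over all of $\cM(\kappa)$.
\end{theorem}

Theorem \ref{upper} is proved in Appendix \ref{pu}. The idea is that each further random factor
in (\ref{est}) transforms a covariance matrix by approximately $\cL_\Phi/n$, so the variances are
summable when $D<n$. The test that rejects $H_0$ when $n\|\widehat\theta\|^2>C/\alpha$ has
asymptotic level at most $\alpha$. Its power tends to one whenever $\sqrt n\|\theta\|\to\infty$.
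Part (b) uses the moment equations of \citet{psb} and needs no reference model.

The next theorem shows that no procedure does better than (\ref{D}), even with knowledge of
$\psi_0$.

\begin{theorem}\label{lower}
Let $\psi_0\in\cM(\kappa)$ satisfy (A) and $H_0$. Suppose that $p\le\kappa n$ and
$D_\nu(\psi_0)\ge(1+\epsilon)n$ for a fixed $\epsilon\in(0,1)$. For all $\delta,M>0$ and every
sequence of tests $\phi_n$, with $\cU=\cU(\psi_0,\delta)$,
\[
\liminf_{n\to\infty}\Big\{\sup_{\psi\in\cU:\ \theta=0}\E_\psi\phi_n+
\sup_{\psi\in\cU:\ \|\theta\|\ge M/\sqrt n}\E_\psi(1-\phi_n)\Big\}\ge1 .
\]
If $r=1$ and $F_0$ is constant, this remains true when $\cU$ is restricted to models whose whole
latent process is a stable VAR(1).
\end{theorem}

Theorem \ref{lower} is proved in Appendix \ref{pl}. Above the threshold, the worst-case power at
distance $M/\sqrt n$ is asymptotically no larger than the size, however large $M$ is. In
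particular, no estimator satisfies (\ref{rate}). When $N=\infty$, all the models used in the
proof have the same $\Se$.

\section{\protect\centering EXPLICIT RESULTS}

We now evaluate $D$ at the hypothesis that all VAR coefficients vanish, and at a model with
persistence. The centers of the neighborhoods are simple, but the neighborhoods themselves
contain densely connected networks.

\begin{theorem}\label{formulas}
Let $r=1$.

(a) Suppose that $F$ is constant and $\nu<\infty$. Let $\rho_1,\ldots,\rho_p$ be the eigenvalues
of the reliability matrix $F^{-1}f$. Then $D_\nu$ is the largest eigenvalue of
\[
\sum_{i=1}^p\frac1{\rho_i^2}
\begin{pmatrix}1&\sqrt\nu(1-\rho_i)\\ \sqrt\nu(1-\rho_i)&\nu(1-\rho_i)^2\end{pmatrix}.
\]
In particular, $D_0=\sum_i\rho_i^{-2}$.

(b) Suppose that the latent series are independent copies of an AR(1) process with coefficient
$\beta\in(-1,1)$, and that $\Se=\sigma_e^2I$ with $\sigma_e>0$. Let $\sigma_Z^2$ be the one-step
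prediction error variance of an observed series, and $k=1-\sigma_e^2/\sigma_Z^2$ the Kalman gain.
For $0\le\nu\le\infty$,
\begin{equation}\label{ar}
\frac p{D_\nu}=\Big\{\frac{k(1-\beta^2)}{1-\beta^2(1-k)}\Big\}^2
\Big\{\frac1{1+\nu(1-k)^2}+\frac{\beta^2}{1-\beta^2}\Big\}.
\end{equation}
In particular, $D_\infty=D_0/\beta^2$.
\end{theorem}

The proof is in Appendix \ref{pf}. With equal reliabilities, part (a) gives (\ref{white}). Part
(b) makes the identification problem of \citet{psb} quantitative: without calibration the series
must be longer by the factor $\beta^{-2}$, which diverges at their unidentified point. Table
\ref{tab} evaluates (\ref{ar}).

\begin{table}[ht]
\caption{Threshold $D/p$ for the number of time points per series, computed from (\ref{ar}). Here
$\rho=\operatorname{Var}(z_{it})/\operatorname{Var}(Z_{it})$.}\label{tab}
\begin{center}
\begin{tabular}{c|ccc|ccc}\hline
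&\multicolumn{3}{c|}{$\rho=0.8$}&\multicolumn{3}{c}{$\rho=0.5$}\\
$\beta$&$N=\infty$&$N=n$&$N=0$&$N=\infty$&$N=n$&$N=0$\\\hline
0&1.56&1.63&$\infty$&4.00&5.00&$\infty$\\
0.5&2.03&2.12&8.14&4.64&5.58&18.57\\
0.8&3.96&4.12&6.19&7.11&7.91&11.11\\\hline
\end{tabular}
\end{center}
\end{table}

The threshold differs from the point at which the corrected covariance matrix breaks down. Let
$F=I$ and let $\Se=(1-\rho)I$ be known. If $p/n\to c<1$, the smallest sample eigenvalue tends to
$(1-\sqrt c)^2$ \citep{baiyin}. The corrected matrix is therefore asymptotically indefinite when
$\sqrt c>1-\sqrt{1-\rho}$. For $\rho=0.5$ this happens until $n$ reaches about $11.7p$, whereas
the threshold is $4p$.

\section{\protect\centering APPLICATION}

The formulas can guide the planning of an experiment. The calculations here read an asymptotic
boundary at finite sizes and involve no data.

Consider a session of $n=200$ scans, the length of the imaging series in \citet{psb}. Suppose
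that the regions are weakly coupled, with $\beta=0.5$ and $\rho=0.5$. The condition $D<n$ allows
43 regions if $\Se$ is known. It allows 35 if $\Se$ is estimated from 200 calibration scans, and
10 if there is no calibration.

For serially independent series, one can also divide a total recording time $n+N$ between the
subject and the calibration. By (\ref{white}) and the Cauchy--Schwarz inequality, the smallest
total on the boundary is $p(2-\rho)^2/\rho^2$. It is reached at $N=(1-\rho)n$.

\section{\protect\centering CONCLUSION}

For Gaussian networks with smooth, well-conditioned spectra, the number (\ref{D}) marks the local
boundary of root-$n$ Granger causality testing under measurement errors. It accounts for the size
of the errors, the dynamics of the signals and the amount of calibration.

The results have some limits. The sharp constant is attained with instruments chosen from a
nearby reference model; without one, we prove the rate only for $p\le cn$. The test is based on a
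variance bound and is conservative, and we have not studied fast evaluation of (\ref{est}). If
all the equations are known to have order $r$, Theorem \ref{upper} still applies, but we prove
necessity only for $r=1$ at serially independent models. The critical case $D/n\to1$ and the
optimal rate above the threshold are not determined here.

\appendix
\section{\protect\centering PROOF OF THEOREMS}

The constants $c,C>0$ do not depend on $n$, $p$ or $N$. Products of filters with bounded
$\sm\cdot$, and inverses and square roots of uniformly positive ones, again have bounded
$\sm\cdot$. The coefficients of such filters are $O(|h|^{-4})$. Let $\TT(H)=(H_{t-t'})$ be the
block Toeplitz matrix of $H$ on an interval of $n'$ times, so that
$\|\TT(H)\|_F^2\le n'\int\|H\|_F^2$. We use four standard facts.

\begin{itemize}
\item[(F1)] If $S\ge cI$, the total variation distance between $\mathcal N(0,S)$ and
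$\mathcal N(0,S')$ is at most $C\|S-S'\|_F$ \citep{dmr}.
\item[(F2)] A $d\times d$ standard Gaussian matrix satisfies
$P(\|G\|>2\sqrt d+x)\le e^{-x^2/2}$ for $x>0$ \citep{ds}.
\item[(F3)] If a density on a convex set has log-Hessian at most $-I/2$, then every
$K$-Lipschitz function has variance at most $2K^2$ \citep{bl}.
\item[(F4)] Let $\pi$ be the density of $\mathcal N(0,S)$, and let $\Theta$ be a vector-valued
tensor of order $k$. By the isometry for Hermite polynomials \citep{janson},
\[
\int\frac{\|\langle\Theta,\nabla^k\pi\rangle\|^2}{\pi}\,dx
\le\|S^{-1}\|^k\sum_\varsigma\langle\Theta,\Theta^\varsigma\rangle,
\]
where $\varsigma$ runs over the permutations of the $k$ indices.
\end{itemize}

\subsection{The effective dimension}

\begin{proposition}\label{dim}
Let $\psi\in\cM(\kappa)$ satisfy (A).

(i) We have $cp\le D\le Cp$. There is $V$, with $I\le V\le CI$, such that for each
$\epsilon_1\in(0,1)$ some admissible $\Phi$, with $\|\Phi\|_2\le C$ and lags at most
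$L=L(r,\kappa,\epsilon_1)$, satisfies $\cL_\Phi(V)\le(1+\epsilon_1)DV$. If $\nu<\infty$, one can
also arrange that
\begin{equation}\label{foc}
\frac1D\Big\{v\Phi F+\nu\sum_{h,k=1}^rv_{hk}\Phi_h\Se e^{-\mathrm ik\omega}\Big\}
=VJf+\Lambda+\Lambda',
\end{equation}
where $\Lambda$ is anticausal, $\sm\Lambda\le C(r,\kappa,\epsilon_1)$ and
$\|\Lambda'\|_2\le\epsilon_1$.

(ii) If $\nu\le\kappa$, $\delta\le c$ and $\psi'\in\cU(\psi,\delta)$, then
$D_\nu(\psi')\ge(1-C\delta)D_\nu(\psi)$.

(iii) Under the second alternative in (A), $D_\infty\le(1+C\nu^{-1/2})D_\nu$ for all $\nu\ge C$.
\end{proposition}

\noindent{\bf Proof:} Take $V>0$ with $\tr V=1$. Work in the Hilbert space of strictly causal row
filters, with lags above $r$ if $\nu=\infty$. Formula (\ref{L}) applied to a row $\varphi$ is a
quadratic form $\langle\varphi,\mathbb Q\varphi\rangle$, with $\mathbb Q$ bounded, positive and
invertible. Put $\mathbb A\varphi=(\int\varphi fJ^*)^\top$. Subject to $\mathbb A\varphi=\ell$,
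the form is minimized by
\begin{equation}\label{opt}
\varphi=\mathbb Q^{-1}\mathbb A^*\cT(V)\ell,\qquad
\cT(V)=(\mathbb A\mathbb Q^{-1}\mathbb A^*)^{-1}.
\end{equation}
This is linear in $\ell$. Hence some admissible $\Phi^V$ satisfies
$\cL_{\Phi^V}(V)=\cT(V)\le\cL_\Phi(V)$ for all admissible $\Phi$. Iterating these positive maps
shows that
\begin{equation}\label{eig}
\cT(V)=\lambda V\text{ with }V>0\quad\text{implies}\quad D=\lambda .
\end{equation}

Comparison with $(\int JfJ^*)^{-1}J$, or with the filter in (A), gives $\cT(V)\le C_1I$. Suppose
that $V\ge(x/d)I$ with $x\in(0,1)$. Then $v_0=\tr(J^*VJ)$ is a trigonometric polynomial of degree
less than $r$, with mean one and $x\le v_0\le\kappa v$. If $\mathbb A\varphi$ is a unit vector,
the Cauchy--Schwarz inequality gives $1\le C\int v_0\|\varphi\|^2\int v_0^{-1}$. Therefore
$\cT(V)\ge c_1(\int v_0^{-1})^{-1}I$.

Now $x\int v_0^{-1}\le\int2x/(v_0+x)$. By Dini's theorem, the right side tends to zero with $x$,
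uniformly over the compact set of nonnegative trigonometric polynomials of degree less than $r$
and mean one. Fix $x$ so that it is at most $c_1/C_1$. The continuous map
$V\mapsto\cT(V)/\tr\cT(V)$ then preserves the compact convex set $\{\tr V=1,\ V\ge(x/d)I\}$, and
Brouwer's theorem gives a fixed point. There $c_1xI\le DV\le C_1I$, by (\ref{eig}). This bounds
$D/p$, the condition number of $V$ and $\|\Phi^V\|_2$.

At the fixed point, the spectrum of $\mathbb Q$ lies in $[c,C]$, so $\mathbb Q^{-1}$ is uniformly
approximated by polynomials in $\mathbb Q$. By the decay of Fourier coefficients, $\mathbb Q$ is
uniformly approximated by banded operators, and $\mathbb A^*$ by operators involving boundedly
many lags. Thus $\Phi^V$ is approximated in $\|\cdot\|_2$ by a filter $\Phi$ with boundedly many
lags. Multiplication by $(\int\Phi fJ^*)^{-1}$ restores admissibility.

Equation (\ref{opt}) says that, for $\Phi^V$, the left side of (\ref{foc}) has the same strictly
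causal part as $VJf$. For $\Phi$, their difference has a small strictly causal part and bounded
$\sm\cdot$. Let $\Lambda$ consist of sufficiently many of its anticausal terms. Rescaling $V$, and
taking the approximations accurate enough, proves (i).

For (ii), note that $\psi'\in\cM(2\kappa)$. Take its fixed point $V$ and filter $\Phi^V$. Under
$\psi$ we have $\int\Phi^VfJ^*=I+O(\delta)$, and the renormalized filter satisfies
$\cL_\Phi(V)\le(1+C\delta)D_\nu(\psi')V$. This bounds $D_\nu(\psi)$.

For (iii), the filter in (A) makes $C_1$, and hence the bounds at the fixed point, uniform in
$\nu$. With $I\le V\le CI$ we have $(v_{hk})\ge cpI_r$. Thus (\ref{L}) gives
$\nu\sum_{h\le r}\Phi^V_h\Phi_h^{V\top}\le CI$. Deleting the first $r$ lags and renormalizing
changes $\Phi^V$ by $O(\nu^{-1/2})$ in $\|\cdot\|_2$, and makes it admissible for $\nu=\infty$.
\hfill$\square$

\subsection{Proof of Theorem \ref{upper}}\label{pu}

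Put $H=\int\Phi fJ^*$ and $\Delta=I-H$. By (\ref{anti}), $\E\widehat H_i=H$ and
$\E\widehat h_i=Hb$, and $\|b\|\le C$. We first bound the error when $\psi\in\cM(2\kappa)$, $L$ and
$\|\Phi\|_2$ are bounded, $I\le V\le CI$, and
\begin{equation}\label{hyp}
\cL_\Phi(V)\le\lambda nV,\qquad d\le C\lambda n,\qquad \|V^{-1/2}\Delta V^{1/2}\|\le\delta_1
\end{equation}
for constants $\lambda,\delta_1\in(0,1)$.

The covariances between observations used in different blocks have total squared Frobenius norm
$O(np\,n^{-7/3})=o(1)$. By (F1), we may treat the blocks as independent. Then
$\E\widehat b=b-\Delta^{k_n+1}b$. The choice $k_n=\lceil\log n/(2\log\delta_1^{-1})\rceil$ makes
the bias $O(n^{-1/2})$.

Fix a unit vector $\ell$. Write $I-\widehat H_i=\Delta+\xi_i$ and $\widehat h_i=Hb+\xi_i'$, and
expand the $k$th term of $\ell^\top\widehat b$. Consider a product $Y(i_1,\ldots,i_m)$ with
$m\ge1$ centered factors and $j$ factors $\Delta$, in given positions. Its average $U$ over
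distinct indices satisfies
\begin{equation}\label{perm}
\E U^2=\frac{(n_2-m)!}{n_2!}\sum_\varsigma
\E\{Y(1,\ldots,m)Y(\varsigma1,\ldots,\varsigma m)\},
\end{equation}
where the sum is over permutations. Isserlis' formula gives
\[
n_1\E(\xi_iV\xi_i^\top)=\cL_\Phi(V)+o(n)\le(\lambda+o(1))nV .
\]
Indeed, pairing the two left factors together and the two right factors together gives
(\ref{L}), up to $o(n)$ in operator norm. The crossed pairing contributes $O(1)$. Similarly,
$\xi_i'$ and $\xi_ix$, for a unit vector $x$, have covariance at most $CI/n_1$. Taking
expectations from the right, we obtain
\begin{equation}\label{id}
\E Y^2\le C\delta_1^{2j}n_1^{-m}\{(\lambda+o(1))n\}^{m-1}.
\end{equation}
This bounds the identity permutation in (\ref{perm}). By the Cauchy--Schwarz inequality, it also
bounds the order-reversing one.

Any other permutation separates $g\ge1$ of the $m-1$ neighboring pairs. The number of such
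permutations is at most $\binom{m-1}g(g+1)!\,2^{g+1}\le2(4m)^g$. Regard $\xi_i'$ as a $d\times d$
matrix, padded with zeros, times $\iota_1$. By Isserlis' formula, the covariance of two centered
factors from one block is a sum of terms. Each term joins the two indices of one factor to the two
indices of the other through two matrices, and the products of the norms of these matrices sum
to at most $C/n_1$.

Call the connection between consecutive centered factors a link. Summation over all matrix
indices gives two bilinear forms and one trace for each closed loop. Each trace is at most $d$
times a product of norms. A loop alternates between links of the two copies of $Y$. It can
contain just one link of the first copy only if the corresponding pair is not separated. Hence
there are at most $m-1-g/2$ loops. Since $m=O(\log n)$, these permutations together contribute at
most
\[
\delta_1^{2j}(C/n_1)^m\sum_{g\ge1}2(4m)^g(C\lambda n)^{m-1-g/2}.
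\]
Combining this with (\ref{id}) and $n_1n_2\sim n$, we get
\[
n\E U^2\le C_\lambda\delta_1^{2j}\big\{(\lambda+o(1))^{m-1}+n^{-1/2}(C_0\lambda)^{m-1}\big\},
\]
where $C_0$ depends on neither $\lambda$ nor $\delta_1$. The triangle inequality and the binomial
theorem now give
\begin{equation}\label{sd}
\{n\operatorname{Var}(\ell^\top\widehat b)\}^{1/2}\le C_\lambda'\sum_{k=0}^{k_n}
\Big\{(\delta_1+\sqrt\lambda+o(1))^k+n^{-1/4}(\delta_1+\sqrt{C_0\lambda})^k\Big\}.
\end{equation}

For (a), take $V$ and $\Phi$ from Proposition \ref{dim} at $\psi_0$, with
$\epsilon_1=\epsilon/4$. For small $\delta$, (\ref{hyp}) holds on $\cU(\psi_0,\delta)$ with
$\lambda=1-\epsilon/2$ and $\delta_1=C\delta$. Decrease $\delta$ until $\delta_1+\sqrt\lambda<1$
and $(1+\sqrt{C_0})^{k_n}=O(n^{1/8})$. Then (\ref{sd}) is bounded.

For (b), $\kappa^{-1}I\le\int JfJ^*\le\kappa I$. So (\ref{hyp}) holds with $V=I$,
$\delta_1=1-\kappa^{-2}/2$ and $\lambda=Cc$. For small $c$, both series in (\ref{sd}) are
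bounded. In both cases Chebyshev's inequality gives (\ref{rate}). \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}\label{pl}

We construct a prior on null models and attach an alternative to each of them. Proposition
\ref{reduce} bounds the distance between the two mixtures by the size of a posterior mean.
Proposition \ref{cancel} shows that this mean is small, because its terms cancel in pairs and
leave a remainder that decays geometrically when $D>n$.

If $N=0$, Proposition \ref{dim}(iii) lets us give the statistician a calibration sample with $n/N$
large but bounded, at the cost of halving $\epsilon$ and enlarging $\kappa$. We may therefore
assume $\nu\le\kappa$, and also that $\delta$ is small. The numbers $p$, $D$ and $n$ have the same
order. From now on, $C$ may depend on $\epsilon$, $\delta$ and $M$.

\medskip\noindent\emph{Moving the center.} The function $\sigma^2=afa^*$ is real and anticausal,
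hence constant, and $\sigma^2\ge c$. The column $w=fa^*/\sigma^2$ is causal, and $aw=1$. Since
$\int ww^*$ has bounded trace, there is a unit vector $\xi$, orthogonal to $\iota_2$ and to the
coefficients of $a$, with $\|\xi^\top w\|_2^2\le C/p$.

Replace $f_0$ by $(I+\delta_0\xi\iota_2^\top)f_0(I+\delta_0\xi\iota_2^\top)^\top$. This preserves
$a$ and (\ref{anti}), and it changes $w$ into $w+\delta_0\xi\iota_2^\top w$. By Proposition
\ref{dim}(ii), a small fixed $\delta_0$ gives a model in $\cU(\psi_0,\delta/2)$ with
$D\ge(1+\epsilon/2)n$. Below, $F,f,w$ and $D$ refer to this model. The vector
$\alpha_0=2MJ_1(\iota_2-\xi/\delta_0)$ satisfies
\begin{equation}\label{a0}
\|\alpha_0\|\le C,\qquad \iota_2^\top\alpha_0=2M,\qquad \|\alpha_0^\top Jw\|_2=O(p^{-1/2}).
\end{equation}

\medskip\noindent\emph{The prior.} Put
\[
s=aFa^*\ge c,\qquad u=s^{-1/2}Fa^*,\qquad R=(I-Fa^*a/s)F^{1/2},\qquad R_e=\Se^{1/2}\Pi,
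\]
where $\Pi$ projects onto the orthogonal complement of the $r+1$ vectors $\Se^{1/2}a_h^\top$. Then
$RR^*+uu^*=F$, $aR=0$ and $aR_e=0$. Moreover, $\Se-R_eR_e^\top$ has rank at most $r+1$.

We choose, in this order, a large integer $m$, a small $\epsilon_1\le\epsilon/8$ and a small
$\delta_1>0$, and then let $n\to\infty$. Constants $C_m$ may depend on $m$, and constants $C'$ on
$m$ and $\epsilon_1$. Order symbols may depend on all three.

Take $V,\Phi,\Lambda,\Lambda'$ from Proposition \ref{dim}. For $1\le h\le r$, define
\begin{gather*}
A=V^{1/2}JR,\qquad A'_h=V^{1/2}J_hR_e,\qquad K_1=(D/v)V^{1/2}JfF^{-1}R,\qquad K'_{1h}=0,\\
K_j=V^{-1/2}\Phi R,\qquad K'_{jh}=V^{-1/2}\Phi_hR_e\qquad(2\le j\le m).
\end{gather*}
Let $G=(G_1,\ldots,G_m)$ consist of independent $d\times d$ standard Gaussian matrices, with joint
density $\varphi(G)$. With $\tau=\delta_1/\sqrt p$, put
\begin{gather*}
E=\tau\sum_j(A^*G_jK_j+K_j^*G_j^\top A),\qquad
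E'=\tau\sum_{j,h}(A_h'^\top G_jK'_{jh}+K_{jh}'^\top G_j^\top A'_h),\\
F_G=F+RER^*,\qquad \Sigma_{e,G}=\Se-\nu R_eE'R_e^\top,\qquad f_G=F_G-\Sigma_{e,G}.
\end{gather*}
The convex set $\cG=\{\max_j\|G_j\|\le3\sqrt d\}$ has probability at least $1-me^{-d/2}$. On
$2\cG$ we have $\sm E+\|E'\|\le C'\delta_1$. Since $af_G=af$, the pair
$\psi_G^0=(F_G,\Sigma_{e,G})$ is a null model in $\cU(\psi_0,3\delta/4)$ when $\delta_1$ is small.
Our prior is $\varphi$ conditioned on $\cG$.

Next define
\begin{gather*}
\beta_0=V^{-1/2}\alpha_0,\qquad \beta_k=-(\tau D)^{-1}G_k\beta_{k-1},\qquad
\alpha_k=V^{1/2}\beta_k,\qquad \alpha=\sum_{k=0}^m\alpha_k,\\
\eta=\sum_{k=1}^{m-1}\beta_k^\top V^{-1/2}\Lambda,\qquad g=\alpha^\top Jf_G+\eta .
\end{gather*}
These quantities are $O(1)$ on $\cG$. Under $\varphi$,
\begin{equation}\label{iso}
\E\beta_k\beta_k^\top\le d^{-1}(C/\delta_1)^{2k}I\qquad(k\ge1).
\end{equation}

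Finally, consider the $n'$ times from $1-\lceil\sqrt n\rceil$ to $n+\lceil\sqrt n\rceil$. Given
$G\in2\cG$, let $X=(x,x')$ be centered Gaussian, with density $\pi_G$ and covariance
\[
S_G=\{I+\TT(E)\}\oplus\{I_N\otimes(I-\nu E')\}.
\]
The component $x'$ is omitted if $N=\infty$. The linear map $G\mapsto S_G-I$ has norm at most
$C_m\tau\sqrt n\le C_m\delta_1$ between Frobenius norms, because $\|K_j\|_2\le C$ and
$\nu^2N\le\kappa n$. For a row filter $h$ depending polynomially on $G$, put
\begin{gather*}
\mu[h]=n^{-1/2}\,\TT(s^{-1/2}hF^{-1}R)\{I+\TT(E)\}^{-1}x,\\
\cR(h)=\int\Big\|\int_\cG\mu[h]\,\pi_G(X)\varphi(G)\,dG\Big\|\,dX .
\end{gather*}
Thus $\cR$ is a seminorm. It equals $P(\cG)$ times the expected norm of the posterior mean of
$\mu[h]$ given $X$.

\begin{proposition}\label{reduce}
For large $n$ there are models $\psi_G^1\in\cU(\psi_0,\delta)$, $G\in\cG$, for which
$\|\theta\|\ge M/\sqrt n$ with prior probability tending to one. The total variation distance
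between the laws of the data under the mixtures of $\psi_G^0$ and of $\psi_G^1$ is at most
$\cR(g)+o(1)$.
\end{proposition}

\noindent{\bf Proof:} We have $ga^*=\sigma^2\alpha^\top Jw+\eta a^*$. The scalar filter
$\zeta=\sigma^2(\alpha^\top Jw)^*-\eta a^*$ is anticausal, and $g'=g+\zeta w^*$ makes $g'a^*$ real.
By (\ref{a0}) and (\ref{iso}),
\begin{equation}\label{small}
\|ga^*\|_2+\|\zeta\|_2=O_P(p^{-1/2}),\qquad \iota_2^\top\alpha=2M+O_P(p^{-1/2}).
\end{equation}
Define the Hermitian filters
\[
\Xi=s^{-1/2}(ug'+g'^*u^*)-s^{-1}(g'a^*)uu^*,\qquad
\Xi_1=w\alpha^\top Jf_G+f_GJ^*\alpha w^* .
\]
Then $a\Xi=g'$, so $a(\Xi-\Xi_1)=\eta+\zeta w^*-(afJ^*\alpha)w^*$ is anticausal. Put
\[
U=(I-n^{-1/2}w\alpha^\top J)^{-1},\qquad f_G^1=U\{f_G+n^{-1/2}(\Xi-\Xi_1)\}U^* .
\]
The filter $U$ is causal, and $(a-n^{-1/2}\alpha^\top J)U=a$. Hence $f_G^1$ satisfies (\ref{anti})
with coefficient vector $b+\alpha/\sqrt n$. Take
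$\psi_G^1=(f_G^1+\Sigma_{e,G},\Sigma_{e,G})$. Since $\sm{f_G^1-f_G}=O(n^{-1/2})$, the first
assertion follows from (\ref{small}).

All the perturbations just introduced have bounded rank. Thus $f_G^1=f_G+n^{-1/2}\Xi+O(1/n)$
uniformly in Frobenius norm. Let $\gamma=s^{-1/2}gF^{-1}R$, so that
$\gamma R^*=s^{-1/2}g-s^{-1}(ga^*)u^*$. By (\ref{small}) and (F1), we may replace the observed
spectrum under $\psi_G^1$ by $F_G+n^{-1/2}(u\gamma R^*+R\gamma^*u^*)$, at a cost $o(1)$.

This is the spectrum of $\sum_h(R_hx_{t-h}+u_hy_{t-h})$ when $(x_t,y_t)$ has spectrum
\[
\begin{pmatrix}I+E&n^{-1/2}\gamma^*\\ n^{-1/2}\gamma&1\end{pmatrix}.
\]
The null model corresponds to $\gamma=0$. Truncating the sum at $|h|\le\sqrt n$ changes the
spectrum by $O(n^{-3/2})$ in operator norm, which costs $o(1)$ by (F1). The calibration sample can
be generated from $x'$ by applying $R_e$ and adding independent noise with covariance
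$\Se-R_eR_e^\top$. It therefore suffices to compare the laws of $(X,y)$, with $y\in\mathbb R^{n'}$.

The law of $(G,X)$ is the same under both hypotheses. Given $(G,X)$, the vector $y$ is
$\mathcal N(0,I)$ under the null. Under the alternative it has mean $\mu=\mu[g]$, and its
covariance is within $O(n^{-1/2})$ of $I$ in Frobenius norm. We replace that covariance by $I$.

Along a unit direction in $G$, let $\dot S$ be the derivative of $S_G$. The second derivative of
$\log\pi_G(X)$ is at most $\frac12\tr\{(S_G^{-1}\dot S)^2\}\le C_m\delta_1^2\le\frac12$. So (F3)
applies to the posterior of $G$ given $X$.

Arrange $x$ as an $n'\times p$ matrix. Its covariance is at most $2I$, so a net argument gives
$\|x\|\le C\sqrt n$ with probability tending to one. On such matrices, $\TT(E)$ is a sum of row
shifts followed by right multiplications by $E_h^\top$. It therefore multiplies operator norms by
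at most $\sum_h\|E_h\|\le\frac12$. The same description applies to $\TT(\gamma)$. Both $E$ and
$\gamma$ are sums of boundedly many products of the matrices $G_j/\sqrt p$, their transposes and
filters with $\sm\cdot=O(1)$. Hence, on this event, $G\mapsto\mu$ is $O(1)$ and
$O(p^{-1/2})$-Lipschitz on $\cG$.

By (F3), $\operatorname{Var}(\mu\mid X)$ has norm $O(1/p)$, and its trace is $O(1)$. Let
$\bar\mu=\E(\mu\mid X)$, and let $\mu,\mu'$ be independent posterior draws. Then $\mu^\top\mu'$ is
bounded, with mean $\|\bar\mu\|^2$ and variance $O(1/p)$. The chi-square divergence between the two
laws of $y$ given $X$ is thus
\[
\E(e^{\mu^\top\mu'}\mid X)-1=e^{\|\bar\mu\|^2}-1+o(1).
\]
Total variation is at most one and at most half the square root of this divergence. It is
therefore at most $\|\bar\mu\|+o(1)$. Averaging over $X$ completes the proof. \hfill$\square$

\begin{proposition}\label{cancel}
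For sufficiently small $\delta_1$,
\[
\limsup_{n\to\infty}\cR(g)\le C(1+\epsilon/8)^{-m/2}+C_m\epsilon_1+C'\delta_1^2 .
\]
\end{proposition}

\noindent{\bf Proof:} \emph{Step 1: integration by parts.} Write
$\|h\|_\varphi^2=\E_\varphi\|h\|_2^2$. Directly from the definition,
$\cR(h)\le C\|h\|_\varphi$. Suppose that $h$ is a combination of Hermite polynomials in $G$ of
degree exactly $q\le m+1$, with $\|h\|_\varphi=O(1)$. We use the identities
\[
\{I+\TT(E)\}^{-1}x\,\pi_G=-\nabla_x\pi_G,\qquad
\partial\pi_G=\tfrac12\nabla_X^\top(\partial S_G)\nabla_X\pi_G,
\]
where $\partial$ is the derivative in one entry of $G$.

Replace the indicator of $\cG$ by a smooth cutoff, equal to one on $\cG$ and zero outside $2\cG$,
whose derivatives of fixed order are polynomially bounded in $n$. One is obtained by convolving
the indicator of $\frac32\cG$ with a product bump of width $1/d$. Gaussian integration by parts
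turns each Hermite polynomial into the corresponding derivative in $G$. Terms supported outside
$\cG$ have polynomially bounded second moments, so they contribute $o(1)$ by (F2).

On $\cG$, the integrand becomes $\langle\Theta,\nabla_X^{2q+1}\pi_G\rangle\varphi(G)$. The tensor
$\Theta$ does not depend on $G$, because $S_G$ is affine. Up to sign, it is obtained from the
coefficient tensor of $h$ by applying $G\mapsto(S_G-I)/2$ in each of its $q$ Gaussian indices, and
$h\mapsto n^{-1/2}\TT(s^{-1/2}hF^{-1}R)$ to its values. The last map has norm at most $C$. For small
$\delta_1$ we have $\|S_G^{-1}\|^{2q+1}\le2$, so (F4) gives
\begin{equation}\label{tensor}
\cR(h)\le\Big\{2\sum_\varsigma\langle\Theta,\Theta^\varsigma\rangle\Big\}^{1/2}+o(1)
\le C_m\delta_1^q\|h\|_\varphi+o(1).
\end{equation}

\emph{Step 2: cancellation.} The vector $\alpha_k$ is multilinear in $G_1,\ldots,G_k$, so it has
Hermite degree $k$. The product $\alpha_k^\top J(f_G-f)$ has components of degrees $k+1$ and $k-1$,
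and its norm is at most $C'\delta_1^{1-k}$. By (\ref{tensor}), the component of degree $k+1$
contributes at most $C'\delta_1^2+o(1)$ to $\cR$.

The component of degree $k-1$ is a sum over $j\le k$. Its $j$th term is obtained by averaging over
$G_j$ the terms in which $G_j$ appears twice. For a fixed matrix $Q$,
\[
\E(G_j^\top QG_j)=(\tr Q)I,\qquad \E(G_j^\top QG_j^\top)=Q^\top .
\]
Here $Q=G_{j+1}^\top\cdots G_k^\top Q_0$, where $Q_0$ is $AA^*$ or $A'_{h'}A_h'^\top$. With all
Gaussian matrices divided by $\sqrt p$, these averages produce the factors $\tr Q/p$ and
$Q^\top/p$. The second is $O(1/p)$ in mean square. So is the first when $j<k$, since the trace of
the normalized product then has second moment $O(\|Q_0\|_F^2/p)=O(1)$.

Only the trace terms with $j=k$ remain. Their sum is
\[
-\frac1D\beta_{k-1}^\top\Big\{\tr(AA^*)K_kR^*
+\nu\sum_{h,h'}\tr(A'_{h'}A_h'^\top)K'_{kh}R_e^\top e^{-\mathrm ih'\omega}\Big\}.
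\]
The traces equal $v+O(1)$ and $v_{hh'}+O(1)$. For $k=1$, the expression is
$-\alpha_0^\top Jf+O(p^{-1/2})$, by (\ref{a0}) and the identity $fF^{-1}u=\sigma^2s^{-1/2}w$. For
$k\ge2$, (\ref{iso}) lets us replace $RR^*$ by $F$ and $R_eR_e^\top$ by $\Se$, since the differences
have bounded rank. By (\ref{foc}), the expression is then
\[
-\alpha_{k-1}^\top Jf-\beta_{k-1}^\top V^{-1/2}(\Lambda+\Lambda')+O(p^{-1/2}),
\]
with the error measured in $\|\cdot\|_\varphi$.

Summing over $k$ cancels $\eta$ and every term of $\alpha^\top Jf$ except $\alpha_m^\top Jf$. The
terms containing $\Lambda'$ contribute at most $C_m\epsilon_1+o(1)$, by (\ref{iso}) and
(\ref{tensor}). Therefore
\begin{equation}\label{tele}
\cR(g)\le\cR(\alpha_m^\top Jf)+C_m\epsilon_1+C'\delta_1^2+o(1).
\end{equation}

\emph{Step 3: the remainder.} Put $K_*=s^{-1/2}V^{1/2}JfF^{-1}R$ and
\[
Y_j(Q)=\TT(A^*QK_j)\oplus\Big(-\nu I_N\otimes\sum_hA_h'^\top QK'_{jh}\Big).
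\]
Only the symmetrization of $\Theta$ matters in (\ref{tensor}). So for $h=\alpha_m^\top Jf$ we may
take
\[
\Theta=\frac1{D^m\sqrt n}\sum_{i_0,\ldots,i_m}\beta_{0,i_0}\,
Y_1(\iota_{i_1}\iota_{i_0}^\top)\otimes\cdots\otimes Y_m(\iota_{i_m}\iota_{i_{m-1}}^\top)
\otimes\TT(\iota_{i_m}^\top K_*).
\]
We have $RR^*\le F$, and removing $\Pi$ can only increase a Frobenius norm. Hence, for $j\ge2$ and
a unit vector $\ell$,
\[
\sum_i\|Y_j(\iota_i\ell^\top)\|_F^2\le n'\,\ell^\top V^{-1/2}\cL_\Phi(V)V^{-1/2}\ell
\le(1+\epsilon/8)n'D .
\]
For $j=1$ the sum is at most $CnD$. The tensor $\Theta$ is built by composing the linear maps
$\ell\mapsto\sum_iY_j(\iota_i\ell^\top)\otimes\iota_i$. Since $D\ge(1+\epsilon/2)n$, it follows for
large $n$ that
\begin{equation}\label{geo}
\|\Theta\|^2\le C\{(1+\epsilon/8)n'/D\}^{m-1}\le C(1+\epsilon/8)^{-m}.
\end{equation}

It remains to show that $\langle\Theta,\Theta^\varsigma\rangle=O(1/n)$ unless $\varsigma$ is the
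identity. Write each Toeplitz matrix in $Y_j$ as a sum, over a time $t\in\mathbb Z$, of outer
products of the rows of $K_j$ and $A$ shifted to $t$ and restricted to the observed interval. Write
the calibration part as a sum over its $N$ observations. Then $\Theta$ is a path of $2m+1$ vector
factors. Factors $2j-1$ and $2j$ share a time index, and factors $2j$ and $2j+1$ share the
coordinate index $i_j$. Call these time links and coordinate links.

In $\langle\Theta,\Theta^\varsigma\rangle$, the permutation matches the factors of two copies of
the path. One more time link, the output index, joins their last factors. Each closed loop of
coordinate links gives a trace, and so a factor $O(p)$. Each loop of time links gives $O(n)$,
because all the filters have summable coefficient norms. In the calibration sample, such a loop
gives $N$ times at least two factors $\nu$, which is also $O(n)$.

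There are $2m$ coordinate links, and a loop needs at least two, so there are at most $m$
coordinate loops. There are $2m+1$ time links, and only the output link can form a loop alone, so
there are at most $m+1$ time loops. The prefactor is $D^{-2m}n^{-1}$. Hence the term is $O(1/n)$
unless both counts are maximal. In that case the two last factors are matched, and every other
link lies in a loop of length two. Moving back along the path then forces $\varsigma$ to fix
factors $2m,2m-1,\ldots,1$ in turn.

The proposition follows from (\ref{tensor}), (\ref{tele}) and (\ref{geo}). \hfill$\square$

\medskip
The bound in Proposition \ref{cancel} can be made arbitrarily small by choosing $m$, $\epsilon_1$
and $\delta_1$ in that order. The two error probabilities of a test sum to at least one minus the
total variation distance between the mixtures. Proposition \ref{reduce} thus gives the first
assertion of Theorem \ref{lower}.

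Suppose finally that $r=1$ and $F_0$ is constant. Then $a=\iota_1^\top$, and $F$, $R$, $u$ and $s$
are constant. The optimal filter is $\Phi=e^{-\mathrm i\omega}f^{-1}$, for which (\ref{foc}) holds
with $\Lambda=\Lambda'=0$. Consequently $E$ is constant, every $\psi_G^0$ is serially independent,
and $g=e^{-\mathrm i\omega}\alpha^\top f_G$.

Consider the stable VAR(1) with coefficient matrix $(ns)^{-1/2}u\alpha^\top$ and stationary
covariance $f_G$. The first row of this matrix is $\alpha^\top/\sqrt n$. The spectrum of the
process is $f_G+(ns)^{-1/2}(ug+g^*u^*)+O(1/n)$ in Frobenius norm. By (\ref{small}) and (F1), it can
replace $f_G^1$ in Proposition \ref{reduce}. This proves the second assertion. \hfill$\square$

\subsection{Proof of Theorem \ref{formulas}}\label{pf}

In (a), admissibility means $\Phi_1=f^{-1}$, and further lags only add positive terms to
(\ref{L}). Hence $D$ is the spectral radius of
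\[
V\mapsto\tr(VF)f^{-1}Ff^{-1}+\nu\tr(V\Se)f^{-1}\Se f^{-1}.
\]
The nonzero eigenvalues of this map are those of the Gram matrix of $f^{-1/2}Ff^{-1/2}$ and
$\sqrt\nu f^{-1/2}\Se f^{-1/2}$. These two matrices commute, with eigenvalues $1/\rho_i$ and
$\sqrt\nu(1-\rho_i)/\rho_i$. This proves (a).

In (b), take $V=I$. The minimization in (\ref{opt}) separates over coordinates. By (\ref{eig}),
$D/p$ is the minimum of $\int F^2|\varphi|^2+\nu\sigma_e^4\varphi_1^2$ over scalar strictly causal
filters with $\int\varphi f\bar\zeta=1$. Here $\zeta=e^{-\mathrm i\omega}$, and $F$ and $f$ denote
the spectra of one series. Spectral factorization gives
\[
F=\sigma_Z^2\frac{|1-\vartheta\zeta|^2}{|1-\beta\zeta|^2},\qquad
f=\frac{\sigma_Z^2k(1-\vartheta\beta)}{|1-\beta\zeta|^2},\qquad \vartheta=\beta(1-k).
\]
Substitute $\chi=\sigma_Z^2(1-\vartheta\zeta)^2(1-\beta\zeta)^{-2}\varphi$, which again ranges over
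all strictly causal filters. The objective becomes $\sum_{h\ge1}\chi_h^2+\nu(1-k)^2\chi_1^2$. The
constraint says that $\chi$ has inner product one with
\[
\frac{\zeta}{1-\beta\zeta}\cdot
\frac{k(1-\vartheta\beta)(1-\beta\bar\zeta)}{(1-\vartheta\bar\zeta)^2}.
\]
The strictly causal part of this function is obtained by setting $\bar\zeta=\beta$ in the second
factor. The constraint is therefore
\[
\frac{k(1-\beta^2)}{1-\vartheta\beta}\sum_{h\ge1}\beta^{h-1}\chi_h=1,
\]
and the Cauchy--Schwarz inequality gives (\ref{ar}). If $\beta=0$ and $\nu=\infty$, no filter is
admissible and $D=\infty$. \hfill$\square$

\end{document}
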